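# Distributed Detection with One-bit Memory at Every Node: A Quadratic Miss Exponent for Stationary Monotone Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage detection by $n$ binary sensors and a fusion center (FC), with conditionally independent observations and a false alarm constraint at every stage. Zeng, Ren and Wu showed that one bit of memory at the FC gives a limiting miss probability of order $R^{-n}$, where $R$ is the odds ratio of a sensor. We determine how far this can be improved when each sensor also stores the last bit it sent. All rules are stationary, there is no feedback, and the local rules are monotone in the stored bit and have no absorbing state. For homogeneous sensors, the optimal limiting miss probability is then $\exp\big(-\frac12n^2\log R+O(n\log n)\big)$, although memory at either layer alone gives only a linear exponent. For heterogeneous sensors with bounded odds ratios $R_{(1)}\le\dots\le R_{(n)}$, the exponent is $\sum_i i\log R_{(i)}+O(n\log n)$. It is attained by a counting rule that costs $O(n)$ per stage, and the matching lower bound holds for every stationary one-bit fusion rule. In the same model, homogeneous sensors with a common local rule reach only an $O(n\log n)$ exponent, and a quadratic exponent requires an exponentially slow sensor.

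**Index Terms:** Distributed detection; Finite memory; Neyman-Pearson; Error exponent

## I. Introduction

In parallel distributed detection, sensors quantize their observations and a fusion center (FC) combines the results. For a single stage and i.i.d. observations, the miss probability decays exponentially in the number of sensors, and asymptotically nothing is lost by giving all sensors the same rule [2].

Zeng, Ren and Wu [1] considered a multi-stage version. The FC remembers its previous decision and must keep its false alarm probability at most $\alpha$ at every stage. They gave a stationary rule with $O(n)$ cost per stage whose miss probability converges to

$$
\beta_{\rm FC}=\frac{1-\alpha}{1-\alpha+\alpha\prod_{i=1}^nR_i},\tag{1}
$$

where $R_i$ is the odds ratio of sensor $i$. By the Hellman–Cover theorem [3], no stationary one-bit fusion of memoryless sensors does better.

One motivation in [1] is that such a one-bit device can serve as a relay in a hierarchical network. We therefore ask how far (1) can be improved if every sensor is itself a device of this kind. One might expect no improvement, because a stationary one-bit device cannot raise the odds ratio of a single sensor. We show that the exponent in fact grows from linear to quadratic in $n$, and we find its leading constant.

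### A. Related literature

Fusion with a one-bit memory was studied under the Bayesian criterion by Kam *et al.* [4] and under the Neyman-Pearson (N-P) criterion in [1]. In both works the sensors are memoryless. Other architectures with memory or feedback have been analyzed for sequential tests [5] and for protocols with one or two rounds [6], rather than in steady state.

Hellman and Cover [3] proved that a stationary $m$-state automaton with i.i.d. inputs has steady-state odds ratio at most $\gamma^{m-1}$. Here $\gamma$ is the largest likelihood ratio of an input divided by the smallest. See [7] for a survey and [8] for a recent adversarial extension. Time-varying automata behave differently [9], [10] and are not considered here. Our network is an automaton with $2^{n+1}$ states, so [3] bounds its miss exponent by $O(n2^n)$. We know of no better earlier bound for it, and of no earlier design with a superlinear exponent.

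Our construction is closest to mechanisms from chemical kinetics. Owen and Horowitz [11] used a hierarchy of time scales to obtain sensitivity exponential in the number of *interacting* binary sites. Kinetic proofreading [12] multiplies the discrimination of successive steps. We borrow both ideas, but our sensors cannot interact, and our lower bound rests on that independence. One step of the lower bound (Appendix B, Part II) is a variant of the variational inequality for reversible kernels used in Donsker–Varadhan theory [13].

### B. Main results

The results concern stationary rules without feedback, with local rules that are monotone and non-absorbing (Assumption 2). Let $R_{(1)}\le\dots\le R_{(n)}$ be the sorted odds ratios, and put

$$
\Psi=\sum_{i=1}^n i\log R_{(i)}.
$$

For fixed $\alpha$ and bounded odds ratios, we prove the following.

(i). A counting rule at the FC, with sensors running on separated time scales, meets the false alarm constraint at every stage and has miss exponent at least $\Psi-O(n\log n)$ (Theorem 1).

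(ii). No design has miss exponent above $\Psi+O(n\log n)$, whatever its one-bit fusion rule (Theorem 2).

(iii). Homogeneous sensors with a common local rule have miss exponent $O(n\log n)$, in contrast with [2]. Moreover, a quadratic exponent requires some sensor to have correlation time $e^{\Omega(n)}$ (Theorem 3).

Section II states the problem and Section III collects preliminaries. Section IV gives the construction and Section V the lower bounds. Section VI concludes.

## II. Problem formulation

### A. System Architecture

At stage $k$, sensor $i$ observes $U_i^k\in\{0,1\}$, with $P(U_i^k=1\mid H_1)=p_i$ and $P(U_i^k=1\mid H_0)=q_i$.

**Assumption 1.** The hypothesis is fixed over time. Given the hypothesis, all $U_i^k$ are independent, and $0<q_i<p_i<1$.

Write

$$
L_i=\frac{p_i}{q_i},\qquad \ell_i=\frac{1-p_i}{1-q_i},\qquad R_i=\frac{L_i}{\ell_i},\qquad \bar R=\max_iR_i.
$$

Sensor $i$ sends and stores a bit $Z_i^k$, which equals $1$ with probability $\gamma_i(Z_i^{k-1},U_i^k)$. The FC stores its decision $u_0^k$. On receiving $Z^k=z\in\{0,1\}^n$, it changes a stored $0$ to $1$ with probability $f(z)$, and a stored $1$ to $0$ with probability $g(z)$. The functions $f,g:\{0,1\}^n\to[0,1]$ are arbitrary. All randomizations are independent, and the law of the initial bits does not depend on the hypothesis.

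**Assumption 2.** Each local rule is *monotone*: $\gamma_i(1,u)\ge\gamma_i(0,u)$ for $u=0,1$. It is also *non-absorbing*: $\gamma_i(0,\cdot)\not\equiv0$ and $\gamma_i(1,\cdot)\not\equiv1$.

**Remark 1.** The choice $\gamma_i(z,u)=u$ satisfies Assumption 2 and gives the architecture of [1]. The low-complexity rule of [1], run by a sensor on its own observations, also satisfies it.

### B. Problem of Interest

Let $p_0^k$ and $q_0^k$ be the probabilities that $u_0^k=1$ under $H_1$ and $H_0$, and fix $\alpha\in(0,1)$. A *design* consists of the rules and the initial law. As in [1, Sec. V], we consider

$$
\text{minimize}\quad \beta=\limsup_{k\to\infty}(1-p_0^k)\qquad\text{subject to}\quad q_0^k\le\alpha,\quad k=1,2,\dots\tag{2}
$$

A design is *feasible* if it satisfies this constraint and Assumption 2. Its *miss exponent* is $\log(1/\beta)$. We write $\beta^*$ for the infimum of $\beta$ over feasible designs.

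## III. Preliminaries: The Network in Steady State

Under $H_0$, the bits of sensor $i$ form a Markov chain with kernel $K_i$ and stationary law $\pi_i$. Call $s_i=K_i(0,1)+K_i(1,0)$ its *speed* and $1/s_i$ its *correlation time*. Assumption 2 gives $\pi_i>0$ and $0<s_i\le1$. We have

$$
K_i=(1-s_i)I+s_iE_i,\tag{3}
$$

where $E_i$ averages coordinate $i$ with respect to $\pi_i$. Hence $K=\bigotimes_iK_i$ has positive entries, and it is self-adjoint and positive semidefinite on $L^2(\pi)$, where $\pi=\bigotimes_i\pi_i$. A prime marks the corresponding object under $H_1$, which has the same properties.

Every entry of $K_i$ is the expectation of a nonnegative function of one observation. Therefore, entrywise,

$$
K_i/\bar R\le\ell_iK_i\le K_i'\le L_iK_i\le\bar RK_i.\tag{4}
$$

Put $\mu_i^+=\max(\pi_i'/\pi_i)$ and $\mu_i^-=\max(\pi_i/\pi_i')$. Since $\pi_i(1)/\pi_i(0)=K_i(0,1)/K_i(1,0)$, (4) gives

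$$
\mu_i^\pm\ge1,\qquad\mu_i^+\mu_i^-\le R_i.\tag{5}
$$

**Remark 2.** By (5), the ratio $\pi'/\pi$ varies by a factor of at most $\prod_iR_i$. A memoryless FC therefore has $\beta\ge\beta_{\rm FC}$, even if every sensor has a bit. Memory at both layers is needed to improve on (1).

**Lemma 1.** *Under $H_0$, the time averages of the law of $(Z^k,u_0^k)$ converge to a stationary law. Under that law, $h(z)=P(u_0=0\mid Z=z)$ satisfies*

$$
h=(1-f)Kh+g(1-Kh).\tag{6}
$$

*The same holds under $H_1$. For a feasible design, $\sum\pi h\ge1-\alpha$ and $\beta\ge\sum\pi'h'$.*

*Proof.* The convergence holds for every finite Markov chain. In the stationary regime, reversibility gives $P(u_0^{k-1}=0\mid Z^k=z)=Kh(z)$, which yields (6). The two inequalities follow from (2). ∎

## IV. A Counting Rule with a Quadratic Exponent

Label the sensors so that $R_1\le\dots\le R_n$. Let $\delta=\alpha/(3n^2)$ and let $\varepsilon>0$ be small. The design is as follows.

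- If sensor $i$ stores $0$ and observes $1$, it switches with probability $\varepsilon^{n+2-i}/q_i$. If it stores $1$ and observes $0$, it switches with probability $\varepsilon^{n+1-i}/(1-q_i)$. Otherwise it keeps its bit.
- The FC uses $g(z)=\varepsilon$ if $z$ has $n$ ones, and $f(z)=\delta\varepsilon^2$ if $z$ has exactly $n-1$ ones. All other values of $f$ and $g$ are zero.
- Initially $u_0^0=0$, and the sensor bits are independent, each equal to $1$ with probability $\varepsilon/(1+\varepsilon)$.

The FC only counts ones, so its cost per stage is $O(n)$.

**Remark 3.** Unanimous ones move the FC towards $H_0$, because this rare event acts as a reset. After it, the sensors tend to return to $0$ from the fastest to the slowest, which marks out $n$ phases. In the phase attached to sensor $j$, the faster sensors supply a test with likelihood ratio about $\prod_{i>j}R_i$. A miss requires all these tests to fail. Each sensor thus serves once as a clock and many times as evidence.

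**Theorem 1.** *Under Assumption 1, for all sufficiently small $\varepsilon$ this design is feasible and*

$$
\beta\le\Big(\frac{3n^2}{\alpha}\Big)^n\prod_{i=1}^nR_{(i)}^{\,2-i}.
$$

*Proof.* Assumption 2 holds for small $\varepsilon$. The joint chain is irreducible and aperiodic, so $p_0^k$ and $q_0^k$ converge. We work under $H_1$ and drop the primes. The formulas for $H_0$ follow by setting $L_i=\ell_i=1$. Implied constants may depend on everything except $\varepsilon$.

*Part I.* We have $K_i(0,1)=L_i\varepsilon^{n+2-i}$, $K_i(1,0)=\ell_i\varepsilon^{n+1-i}$ and $\pi_i(1)\sim R_i\varepsilon$. Let $c(z,y)=\pi(z)K(z,y)$. Coordinate $i$ contributes to $c(z,y)$ a factor of order $1$ if $z_i=y_i=0$, of order $\varepsilon$ if $z_i=y_i=1$, and of order $\varepsilon^{n+2-i}$ otherwise. Equation (6) becomes

$$
\sum_yc(z,y)\big(h(z)-h(y)\big)=\pi(z)\big[g(1-Kh)-fKh\big](z).\tag{7}
$$

Multiplying by $h(z)$ and summing gives

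$$
\tfrac12\sum_{z,y}c(z,y)\big(h(z)-h(y)\big)^2\le\sum\pi g=O(\varepsilon^{n+1}).\tag{8}
$$

Let the *level* of $z$ be its number of leading ones, and let $e_j=1^j0^{n-j}$. If $z\ne e_j$ has level $j$, its last one is at a position $i\ge j+2$, and it has at most $i-2$ other ones. Clearing that bit gives a point $y$ of the same level with $c(z,y)=\Omega(\varepsilon^n)$. By (8) and repetition, $h(z)=h(e_j)+O(\sqrt\varepsilon)$. Also $Kh=h+O(\varepsilon)$.

If $z$ has level $j-1$ and $y$ has a higher level, then $c(z,y)=O(\varepsilon^{n+2})$ unless $(z,y)=(e_{j-1},e_j)$. For that pair, $c(z,y)\sim C_j\varepsilon^{n+1}$. The point whose only zero is at $j$ has level $j-1$ and $\pi f\sim F_j\varepsilon^{n+1}$. At $e_n$ we have $\pi g\sim C_{n+1}\varepsilon^{n+1}$. The constants are

$$
C_j=L_j\prod_{i<j}R_i,\qquad F_j=\delta\prod_{i\ne j}R_i,\qquad C_{n+1}=\prod_iR_i.
$$

Let $(h_0,\dots,h_n)$ be any limit point of $(h(e_0),\dots,h(e_n))$ as $\varepsilon\to0$, and put $h_{n+1}=1$. Summing (7) over all levels below $j$ and dividing by $\varepsilon^{n+1}$ yields

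$$
C_j(h_j-h_{j-1})=\sum_{i=1}^{\min(j,n)}F_ih_{i-1},\qquad1\le j\le n+1.\tag{9}
$$

Since $\pi(e_0)\to1$, the stationary probability of deciding $0$ tends to $h_0$ along the same sequence.

*Part II.* Under $H_0$ we have $C_j=1$ and $F_j=\delta$, so (9) gives $1-h_0\le\delta n(n+1)\le2\alpha/3$. The stationary false alarm probability is therefore below $\alpha$ for small $\varepsilon$.

Because $f$ and $g$ have disjoint supports, each FC update can be realized as writing $1$, writing $0$ or holding. All three preserve order. Under $H_0$ the sensors start in their stationary law and the FC starts at $0$. We can thus couple $u_0^k$ below a stationary copy, and $q_0^k\le\alpha$ for all $k$.

Under $H_1$, (9) gives $h_{j-1}\le(C_j/F_j)h_j$ for $j\le n$. Hence

$$
h_0\le\prod_{j=1}^n\frac{L_j}{\delta\prod_{i>j}R_i}<\delta^{-n}\prod_{i=1}^nR_i^{\,2-i}.
$$

The last inequality is strict, so the claim holds for small $\varepsilon$. ∎

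**Example 1.** Take $n=20$, $p_i=0.9$ and $q_i=\alpha=0.09$, so that $R_i=91$. Then (1) is about $7\times10^{-39}$, whereas Theorem 1 gives $\beta<10^{-250}$.

## V. The Matching Lower Bound

Put $N_0=100n^3\bar R/(1-\alpha)$.

**Theorem 2.** *Under Assumptions 1 and 2, every feasible design has $\beta\ge N_0^{-41n}e^{-\Psi}$.*

Theorems 1 and 2 together determine the optimal exponent.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$
\Psi-n\log\frac{3n^2\bar R^2}{\alpha}\le\log\frac1{\beta^*}\le\Psi+41n\log N_0.
$$

*In particular, if $R_i=R$ for all $i$, with $R$ and $\alpha$ fixed, then $\log(1/\beta^*)=\frac12n^2\log R+O(n\log n)$.*

The proof looks backwards in time to the last stage at which the FC did not simply hold its bit. We select a message vector $x$ at which this typically happens under $H_0$. We then find a route to $x$ on which the FC seldom intervenes and each sensor flips at most once. Under $H_1$, flipping a sensor costs essentially at most the product of the odds ratios of the faster sensors.

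### A. The Stopped Chain

From now on, label the sensors so that $s_1\le\dots\le s_n$, and fix any $N\ge N_0$. Coordinate $i$ is *slow* if $s_i<1/N$, and *fast* otherwise. Put $\Lambda_j=\prod_{i>j}R_i$. We will prove that

$$
\beta\ge\frac{N^{-41n}}{\Pi},\qquad\text{where}\quad\Pi=\Lambda_0\prod_{j\text{ slow}}\Lambda_j.\tag{10}
$$

This implies Theorem 2, because $\Pi\le\prod_iR_i^{\,i}\le e^\Psi$ by the rearrangement inequality.

Let $d=(1-f)(1-g)$ and $\kappa=1-d\ge g$. If $\kappa\equiv0$, the decision never changes and $\beta\ge1-\alpha$. So assume $\kappa\not\equiv0$.

Run a chain $X_0,X_1,\dots$ with kernel $K$ from $X_0\sim\pi$. Mark each time $t$ independently with probability $\kappa(X_t)$, and let $\tau$ be the first marked time. Let $\pi(z)v(z)$ be the expected number of visits to $z$ at times $t\le\tau$. By reversibility,

$$
v=1+K(dv).\tag{11}
$$

The law of $X_\tau$ is $\omega=\pi\kappa v$. The function $v'$ is defined in the same way from $K'$ and $\pi'$.

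Let $z^{(i)}$ be $z$ with coordinate $i$ flipped, and let $\varphi_i(z)=s_i\pi_i(1-z_i)$ be the probability that this coordinate flips under $H_0$. For a set $T$ define

$$
V(T)=\sum_{z\in T}\pi(z)v(z),\qquad\theta(T)=\frac{V(T)}{\pi(T)},
$$

$$
a(T)=\sum_{z\in T}\pi(z)\Big[\kappa(z)v(z)+\sum_i\varphi_i(z)\,|v(z)-v(z^{(i)})|\Big].
$$

Thus $\theta(T)$ is the mean of $v$ on $T$, while $a(T)$ measures the stopping in $T$ and the variation of $v$ there. A "fraction of $T$" always refers to the law $\pi(\cdot\mid T)$.

**Lemma 2.**

1. *We have $h\ge dKh$ and $\sum\pi h=\sum\pi vg(1-fKh)$, and likewise under $H_1$.*
2. *We have $a(\{0,1\}^n)\le3n$.*

*Proof.* By (6), $h-dKh=g(1-fKh)\ge0$. By (11) and self-adjointness, $\langle h,1\rangle_\pi=\langle h-dKh,v\rangle_\pi$. This proves the first part.

Let $\Delta_i=I-E_i$, so that $s_i|\Delta_iv(z)|=\varphi_i(z)|v(z)-v(z^{(i)})|$. Apply $\Delta_i$ to $v=1+K(v-\kappa v)$. By (3), $\Delta_iK_i=(1-s_i)\Delta_i$. The other factors of $K$ commute with $\Delta_i$ and are contractions on $L^1(\pi)$. Hence

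$$
\|\Delta_iv\|_1\le(1-s_i)\|\Delta_iv\|_1+2\|\kappa v\|_1.
$$

Since $\|\kappa v\|_1=1$, we get $s_i\|\Delta_iv\|_1\le2$, and so $a(\{0,1\}^n)\le1+2n$. ∎

Given a point $x$, call coordinate $r$ *rare* if $\pi_r(x_r)\le N^{-4}$. Let $S_j$ be the set of points that agree with $x$ in the first $j$ coordinates. For $r\le j$, let $S_j^{(r)}$ be $S_j$ with coordinate $r$ flipped. The next lemma says that, for a suitable stopping point, the chain spends a long time in the sets obtained by undoing one rare coordinate.

**Lemma 3.** *For a feasible design there is a point $x$ such that $\omega(x)\ge(1-\alpha)2^{-n-2}$, $g(x)\ge(1-\alpha)\kappa(x)/2$, and*

$$
\max\{a(S_j),a(S_j^{(r)})\}\le N^3\pi_r(x_r)\,s_j\,V(S_j^{(r)})\tag{12}
$$

*for every rare $r$ and every $j\ge r$.*

The proof is in Appendix A. The following lemma, proved in Appendix B, passes from $H_0$ to $H_1$.

**Lemma 4.** *Let $S$ be a subcube obtained by fixing the first $j$ coordinates. Let $T\subseteq S$ be nonempty and put $\rho=\pi(T)/\pi(S)$. Suppose that $v\ge\theta(T)/2$ outside a fraction $2/N$ of $T$, and let $\lambda>0$ satisfy $\lambda\ge a(S)/V(T)$. Then the following hold for all $y\in T$ outside a fraction $7/N$.*

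1. *If $j=0$, then $v'(y)\ge1/(2N^2\Lambda_0\lambda)$.*
2. *If $j\ge1$ is slow and $\lambda\ge s_j$, then*

$$
v'(y)\ge\frac{\rho\,\varphi_j(y)}{N^4\Lambda_j\lambda}\,d(y^{(j)})\,v'(y^{(j)}).
$$

### B. Proof of Theorem 2

Fix the point $x$ of Lemma 3.

*Part I: estimates under $H_0$.* Let $r$ be rare, $j\ge r$ and $T=S_j^{(r)}$. By (12),

$$
a(T)\le s_jV(T)/N.\tag{13}
$$

On $T$ we have $v-\theta(T)=\sum_{i>j}E_{j+1}\cdots E_{i-1}\Delta_iv$. Since $s_i\ge s_j$ for $i>j$,

$$
\sum_T\pi|v-\theta(T)|\le a(T)/s_j\le V(T)/N.
$$

So $v\ge\theta(T)/2$ outside a fraction $2/N$ of $T$, as Lemma 4 requires. By (13), the points with $v\ge\theta(T)/2$ and $\kappa>1/2$ form a fraction at most $4/N$. Therefore

$$
v\ge\theta(T)/2\ \text{ and }\ d\ge1/2\quad\text{outside a fraction }6/N\text{ of }T.\tag{14}
$$

Let $r_1<\dots<r_J$ be the rare coordinates, where $J=0$ is allowed, and put $r_{J+1}=n+1$. Define $T_b=S_{r_b}^{(r_b)}$ for $b\le J$, $T_{J+1}=\{x\}$, and $\theta_b=\theta(T_b)$. Put $\rho_0=\pi(T_1)$ and $\rho_b=\pi(T_{b+1})/\pi(S_{r_b})$ for $1\le b\le J$. Then

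$$
\prod_{b=0}^J\rho_b=\prod_{i\text{ not rare}}\pi_i(x_i)\prod_{r\text{ rare}}\big(1-\pi_r(x_r)\big)\ge N^{-4n}.\tag{15}
$$

For $r=r_b$ we have $\pi_r(x_r)\pi(T_b)\le\pi(S_r)$, so (12) gives

$$
a(S_r)\le N^3s_r\pi(S_r)\theta_b.\tag{16}
$$

Since $T_{b+1}\subseteq S_r$ and $\varphi_r\ge s_r/2$ on $S_r$, it follows that

$$
\rho_b\theta_{b+1}\le\theta(S_r)\le\theta_b+\frac{2a(S_r)}{s_r\pi(S_r)}\le N^4\theta_b.\tag{17}
$$

*Part II: a route to $x$.* Draw $z\sim\pi$. For $1\le b\le J$ and $r_b\le j<r_{b+1}$, let $y_{b,j}$ be the point of $S_j^{(r_b)}$ that agrees with $z$ after coordinate $j$. Its law is $\pi(\cdot\mid S_j^{(r_b)})$. Put $y_b=y_{b,r_b}$ and $y_{J+1}=x$. We apply Lemma 4 as follows. Its hypotheses hold by Lemma 2 and Part I.

| Use | $S$ | $T$ | $\lambda$ | Point |
|---|---|---|---|---|
| Start | $\{0,1\}^n$ | $T_1$ | $3n/(\rho_0\theta_1)$ | $y_1$ |
| Slow $j$ with $r_b<j<r_{b+1}$ | $S_j^{(r_b)}$ | $S_j^{(r_b)}$ | $s_j$ | $y_{b,j}$ |
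| Slow $r=r_b$ | $S_r$ | $T_{b+1}$ | $N^4s_r\theta_b/(\rho_b\theta_{b+1})$ | $y_{b+1}$ |

We require that these conclusions hold at the listed points, that both inequalities of (14) hold at every $y_{b,j}$, and that $\pi_i(z_i)\ge1/N$ for all $i$. The probability that a requirement fails is at most $(7(n+1)+6n+n)/N<1$. Fix a $z$ that meets them all. In particular, $z_r\ne x_r$ for rare $r$.

The route passes from $y_b$ to $y_{b+1}$ through $y_{b,r_b+1},\dots,y_{b,r_{b+1}-1}$. Its moves set the coordinates $r_b+1,\dots,r_{b+1}-1$ and finally $r_b$ to their values in $x$. A move may leave the point unchanged.

*Part III: the cost of the route.* We follow the ratio $\Phi=v'(y)/\theta_b$ at the points $y=y_{b,j}$. It ends at $v'(x)/\theta_{J+1}=v'(x)/v(x)$. The three rows of the table give the following bounds.

- At the start, $\Phi\ge\rho_0/(N^3\Lambda_0)$.
- A move that flips a slow, non-rare $j$ divides $\Phi$ by at most $2N^5\Lambda_j$. Here we use $\varphi_j(y_{b,j})=s_j\pi_j(z_j)\ge s_j/N$ and $d\ge1/2$ at the preceding point.
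- A move that flips a slow $r_b$ divides $\Phi$ by at most $4N^8\Lambda_{r_b}/\rho_b^2$.

For the fast coordinates we use a single transition. Suppose that $y$ and $\tilde y$ agree on the slow coordinates and that $\pi_i(y_i)\ge N^{-4}$ for every fast $i$. Under $H_1$, all slow coordinates stay fixed with probability at least $1-n\bar R/N\ge1/2$. By (3) and (4), each fast coordinate takes the value $y_i$ with probability at least $N^{-5}/\bar R$. Hence

$$
K'(\tilde y,y)\ge N^{-6n}.\tag{18}
$$

The fast moves form at most two runs of consecutive moves, separated by the move of the last slow rare coordinate. At the first point $y$ of a run, every fast coordinate equals $z_i$ or a non-rare $x_i$. If $\tilde y$ is the last point of the run, then (11) and (18) give

$$
v'(\tilde y)\ge K'(\tilde y,y)d(y)v'(y)\ge\tfrac12N^{-6n}v'(y).\tag{19}
$$

By (17), a run therefore divides $\Phi$ by at most $2N^{6n}$, times $N^4/\rho_b$ for each $r_b$ in it.

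Multiplying these factors and using (15), we obtain $v'(x)/v(x)\ge1/(4N^{3+9n+12n+8n}\Pi)$. Thus

$$
v'(x)\ge W:=N^{-33n}v(x)/\Pi.\tag{20}
$$

*Part IV: from stopping to a miss.* Stopping at $x$ need not produce a miss, since the FC may invert its bit there. We claim that some point $y^*$ has $K'(x,y^*)\ge N^{-6n}$ and, under $H_1$, is visited by time $\tau$ with probability at least $\pi'(x)\kappa(x)W$.

If $x$ has no fast rare coordinate, take $y^*=x$ and use (18) and (20). Otherwise the route ends with a run of fast moves, and we take its first point. The derivation of (20) through (19) then shows that $K'(x,y^*)d(y^*)v'(y^*)\ge W$. By reversibility,

$$
P(\tau\ge1,\ X_{\tau-1}=y^*,\ X_\tau=x\mid H_1)=\pi'(x)\kappa(x)K'(x,y^*)d(y^*)v'(y^*),
$$

which proves the claim.

Suppose that $h'(y^*)\ge1/2$. By Lemma 2, $\mathbf 1\{t\le\tau\}h'(X_t)$ is a nonnegative supermartingale under $H_1$. Stopping it at the first visit to $y^*$ gives $\beta\ge\sum\pi'h'\ge\frac12\pi'(x)\kappa(x)W$.

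Suppose instead that $h'(y^*)<1/2$. Then $1-K'h'(x)\ge\frac12N^{-6n}$, and Lemma 2 gives $\beta\ge\frac12N^{-6n}\pi'(x)g(x)W$.

In both cases, Lemma 3 and $\pi'(x)\ge\pi(x)/\bar R^n$ yield

$$
\beta\ge\frac{(1-\alpha)^2}{16(2\bar R)^n}\cdot\frac{N^{-39n}}{\Pi}\ge\frac{N^{-41n}}{\Pi}.
$$

This is (10). ∎

### C. Comparison with Restricted Designs: Common Rules and Correlation Time

The design of Section IV gives different rules to different sensors, and some of those rules are very slow. Both features are necessary for a quadratic exponent.

**Theorem 3.** *Under Assumptions 1 and 2, every feasible design satisfies the following.*

1. *If all sensors have the same $(p_i,q_i)$ and the same local rule, then $\beta\ge N_0^{-43n}$.*
2. *In general, $\beta\ge\max\{N_0,1/s_{\min}\}^{-42n}$, where $s_{\min}=\min_is_i$.*

The proof is in Appendix C. For fixed $\alpha$, bounded $\bar R$ and large $n$, the second part shows that a miss exponent of $cn^2$ forces a correlation time of at least $e^{cn/42}$. The rule of [1] also has an exponentially long relaxation time for fixed homogeneous sensors, as its convergence rate in [1, Theorem 3] shows.

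## VI. Conclusion and discussion

Placing the one-bit device of [1] at every node of the parallel network raises the optimal miss exponent from $\sum_i\log R_i$ to $\sum_ii\log R_{(i)}$, up to $O(n\log n)$ for bounded odds ratios. The fusion cost stays linear. This holds for stationary rules without feedback and with monotone, non-absorbing local rules.

The gain is a steady-state one. We have not optimized the settling time of the construction, and we do not know whether correlation times $e^{O(n)}$ suffice for a quadratic exponent. The lower bound does not cover sensors that oscillate, freeze, or send a bit other than the one they store. These cases, the effect of feedback, and the true size of the second-order term remain open.

## Appendix A: Proof of Lemma 3

Let $B=\{x:g(x)\ge(1-\alpha)\kappa(x)/2\}$. By Lemmas 1 and 2,

$$
1-\alpha\le\sum\pi vg\le\omega(B)+(1-\alpha)/2,
$$

so $\omega(B)\ge(1-\alpha)/2$. We show that, for each pair $r\le j$, the points $x$ for which $r$ is rare and (12) fails have $\omega$-mass at most $11n/N$. The total over all pairs is then at most $11n^3/N<(1-\alpha)/4$. The remaining points of $B$ have mass at least $(1-\alpha)/4$, and the heaviest of them proves the lemma.

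Fix $r\le j$, and suppose that coordinate $r$ has a value $\xi$ with $\eta=\pi_r(\xi)\le N^{-4}$. There is at most one such value. By Lemma 2, the points $x$ with $a(S_j)>N\omega(S_j)$ have mass at most $3n/N$. So do those with $a(S_j^{(r)})>N\omega(S_j)$. It remains to show that the points with $x_r=\xi$ and

$$
\omega(S_j)>N^2\eta s_jV(S_j^{(r)})\tag{21}
$$

have mass at most $5n/N$.

These points form a set $A^+=A\cap\{z_r=\xi\}$, where $A$ depends only on the coordinates in $\{1,\dots,j\}\setminus\{r\}$. Put $A^-=A\setminus A^+$. Summing (21) gives $N^2\eta s_jV(A^-)\le1$.

Consider the chain $X_t$ at all times, including those after $\tau$. Define weights $c_t$ as follows:

- $c_t=1$ if the chain enters $A$ at time $t$, where $X_0\in A$ counts as an entry;
- $c_t=s_r$ if both $X_{t-1}$ and $X_t$ lie in $A$;
- $c_t=0$ otherwise.

Let $G_t=\sum_{k<t}c_k$, and let $\sigma$ be the first visit to $A^+$. The weights do not depend on coordinate $r$, which is stationary and independent of the other coordinates. Given the other coordinates, the probability that $\sigma=t$ is thus at most $\eta c_t$. Hence, for any $m>0$,

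$$
P(\sigma<\infty,\ G_\sigma\le m)\le\eta(m+1).
$$

On the event $\sigma\le\tau$, the quantity $G_\sigma$ is at most the number of entries into $A^-$ plus $s_r$ times the number of visits to $A^-$, both counted up to time $\tau$. Every entry but the first is preceded by an exit, and each visit is followed by an exit with probability at most $ns_j$. Markov's inequality gives

$$
P(\sigma\le\tau,\ G_\sigma>m)\le\frac{1+2ns_jV(A^-)}{m}.
$$

The event $X_\tau\in A^+$ implies $\sigma\le\tau$. Taking $m=1/(N\eta)$, we conclude that

$$
\omega(A^+)\le\frac1N+\eta+N\eta+\frac{2n}N\le\frac{5n}N.\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 4

Put $\Lambda^\pm=\prod_{i>j}\mu_i^\pm$, so that $\Lambda^+\Lambda^-\le\Lambda_j$ by (5). Let $Q$ be the kernel on $S$ that freezes the first $j$ coordinates and moves every other coordinate by $K_i'$. Let $D$ denote multiplication by $d$. Define

$$
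M_t=(QD)^{t-1}Q,\qquad t_0=\Big\lceil\frac1{N^2\Lambda^+\lambda}\Big\rceil,\qquad M=\frac1{t_0}\sum_{t=1}^{t_0}M_t.
$$

On $L^2(\pi'(\cdot\mid S))$, each $M_t$ has the form $C^*QC$ or $C^*DC$. So $M$ is self-adjoint and positive semidefinite. It has positive entries, and $M_{t_0}1\le M1\le1$.

*Part I.* We show that $M1\ge1/2$ outside a fraction $6/N$ of $T$. Run a chain $Y_t$ with kernel $Q$ from $\pi(\cdot\mid T)$ for $t_0-1$ steps, updating one coordinate at a time within each step.

If the chain started from $\pi(\cdot\mid S)$, its free coordinates would stay independent, and by (3) the law of coordinate $i$ would always be a mixture of $\pi_i$ and $\pi_i'$. Since $\pi(\cdot\mid T)\le\pi(\cdot\mid S)/\rho$, the actual law after any update is at most $\Lambda^+\pi/\pi(T)$ on $S$.

Let $\Sigma$ be the sum of the absolute changes of $v$ over all updates, plus $\sum_{t=1}^{t_0-1}(\kappa v)(Y_t)$. By (4) and the definition of $a$,

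$$
E\Sigma\le(t_0-1)\bar R\Lambda^+\frac{a(S)}{\pi(T)}\le\frac{\bar R\,\theta(T)}{N^2}.
$$

If $v(Y_0)\ge\theta(T)/2$, then

$$
1-\prod_{t=1}^{t_0-1}d(Y_t)\le\frac{4\Sigma}{\theta(T)}.
$$

Indeed, either $\Sigma>\theta(T)/4$ and the bound is trivial, or $v\ge\theta(T)/4$ along the whole path and $\sum_t\kappa(Y_t)\le4\Sigma/\theta(T)$.

Hence the mean of $1-M_{t_0}1$ over $T$ is at most $2/N+4\bar R/N^2\le3/N$, and Markov's inequality proves the assertion. When $j=0$, (11) gives $v'=\sum_{t\ge1}M_t1\ge t_0M1$, which proves the first statement of the lemma.

*Part II.* Let $w\ge0$ be a nonzero function on $S$, and put $\psi=(M1)/(Mw)$. With inner products in $L^2(\pi'(\cdot\mid S))$, let $\zeta=\langle w\psi,M1\rangle$. We use the Cauchy–Schwarz inequality for $M$, and then $2\psi(y)\psi(\tilde y)\le\psi(y)^2+\psi(\tilde y)^2$ with self-adjointness:

$$
\zeta^2\le\langle1,M1\rangle\langle w\psi,M(w\psi)\rangle\le\langle w\psi^2,Mw\rangle=\zeta.
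$$

Thus $\zeta\le1$. Since $\pi(\cdot\mid T)\le(\Lambda^-/\rho)\,\pi'(\cdot\mid S)$, the mean of $(M1)^2w/(Mw)$ over $T$ is at most $\Lambda^-/\rho$. By Markov's inequality and Part I,

$$
Mw\ge\frac{\rho\,w}{4N\Lambda^-}\quad\text{outside a fraction }7/N\text{ of }T.\tag{22}
$$

This also holds trivially for $w\equiv0$.

*Part III.* Let $j$ be slow and $\lambda\ge s_j$, and take $w(y)=d(y^{(j)})v'(y^{(j)})$. Let $\chi$ be the probability under $H_1$ that the first $j$ coordinates stay fixed for one step from $S$. Then $\chi\ge1-n\bar Rs_j$ and $t_0s_j\le2/N$, so $\chi^{t_0}\ge1/2$.

The probability that, among those coordinates, only $j$ flips is at least $\chi\varphi_j/\bar R$, and $\varphi_j$ is constant on $S$. So (11) gives, on $S$,

$$
v'\ge\chi QDv'+\frac{\chi\varphi_j}{\bar R}Qw.
$$

Iterating this inequality, we obtain

$$
v'\ge\frac{\varphi_j}{\bar R}\sum_{t=1}^{t_0}\chi^tM_tw\ge\frac{\varphi_jt_0}{2\bar R}Mw.
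$$

Wherever (22) holds, the right side is at least $\rho\varphi_jw/(8\bar RN^3\Lambda_j\lambda)$. Since $N\ge8\bar R$, the second statement follows. ∎

## Appendix C: Proof of Theorem 3

For the second statement, take $N=\max\{N_0,1/s_{\min}\}$ in (10). No coordinate is slow, so $\Pi=\Lambda_0\le N^n$.

For the first statement, take $N=N_0$, and let $s$ and $R$ be the common speed and odds ratio. It suffices to prove (20) with $\Pi$ replaced by $R^{2n}\le N^{2n}$. If $s\ge1/N$ or $x$ has no rare coordinate, the route has no slow move, and only the factor $\Lambda_0=R^n$ occurs.

Otherwise all coordinates are slow and share the same rare value. Every $z_i$ and every non-rare $x_i$ then equals the other value, so the route is simply $y_1,\dots,y_{J+1}$.

Let $b<J$ and $y=y_{b+1}$. The point $y$ carries at least half of the mass of $T_{b+1}$, and $v(y)\ge\theta_{b+1}/2$. So (13) gives $\kappa(y)\le4s/N\le s$. Consequently,

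$$
1-K'(y,y)d(y)\le2nRs,\qquad K'(y,y_b)\ge\frac{s}{4R},\qquad d(y_b)\ge\frac12.
$$

Keeping only the terms for $y$ and $y_b$ in (11) yields $v'(y)\ge v'(y_b)/(16nR^2)$. By (17), this move divides $\Phi$ by at most $N^6/\rho_b$, with no factor $\Lambda_{r_b}$. Only the start and the last move contribute such factors, and their product is at most $R^{2n}$. Part IV of the proof of Theorem 2 now gives $\beta\ge N_0^{-43n}$. ∎
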